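# Threshold-wise testing and family-wise error rate for functional data: what happens when the means cross

Claude

*Autonomous unpublished manuscript*

**Abstract**

Threshold-wise testing (TWT) locates differences between populations of curves by applying integrated tests to the level sets of the pointwise p-value function. It was proposed with a guarantee of asymptotic strong control of the family-wise error rate (FWER). We ask what becomes of this guarantee when the mean functions cross, instead of coinciding on a region. We study permutation tests for two samples of equal size, with i.i.d. Hölder errors on a convex domain. For a Hölder mean difference $\Delta$ with infinitely many zeros, we prove that the guarantee holds for all such errors if and only if the measure of $\{|\Delta|\le h\}$ varies slowly as $h\to0$. Otherwise, smooth Gaussian errors bring the upper limit of the FWER arbitrarily close to one. This is the case for every real-analytic $\Delta$ that changes sign in dimension at least two. For transversal crossings we compute the limiting FWER exactly. On an interval, at the 5% level, control holds with up to five such crossings and can fail with six. For Gaussian errors with known covariance and unit variance, and levels up to 7%, we obtain two further results. On an interval, no fixed system of preimages of the p-value function gives both consistency and asymptotic strong control. At every sample size, the worst-case pointwise type I error of TWT is $\mathbb P(\chi^2_1>1)\approx0.317$.

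Keywords: Domain selection, permutation test, slow variation, directional error

## 1 Introduction

In functional data analysis, a comparison of two populations seldom ends with a global test. One also wishes to say where the mean functions $\mu_1$ and $\mu_2$ differ, with a bound on the probability of selecting any point at which they agree.

For example, suppose that one group has the larger knee angle early in a movement and the smaller one later. The two means then agree somewhere in between, possibly at a single instant. On an image, they would typically agree along a curve. Such a null set has measure zero, but it separates the region where $\mu_1>\mu_2$ from the region where $\mu_1<\mu_2$. A selected region that runs across it reports the wrong sign on one side.

Several methods for domain selection integrate a pointwise statistic over the sets of a family fixed in advance. The sets are unions of cells in Vsevolozhskaya et al. (2013), intervals in Pini and Vantini (2017), and balls in Olsen et al. (2023). Each method controls the FWER on the null sets belonging to its family. Abramowicz et al. (2019) gave a common framework for such methods and introduced *threshold-wise testing*, whose family consists of the level sets of the unadjusted p-value function. Their Theorem 3.2 asserts that TWT has asymptotic strong control of the FWER, whatever the null set. All our references to their statements are to that report, a version of which later appeared in *Biometrics*.

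TWT has the form of a step-down procedure. Step-down procedures based on extreme statistics are known to give strong control (Westfall and Young 1993; Cox and Lee 2008; Mrkvička et al. 2026), but the arguments do not apply to integrals. The argument given for TWT is instead that its family eventually contains the true null set, whose test is exact. When the means only cross, there is no integrated test on that set. We are not aware of any analysis of this case, although the sample means in the knee data of Abramowicz et al. (2019) cross twice.

In this paper we show that the asserted control can fail, and we identify the condition that decides it. We also obtain the exact limit of the FWER at transversal crossings. Like the confidence regions for excursion sets of Sommerfeld et al. (2018), the limit involves the maximum of a Gaussian field over the zero contour. TWT turns out to compare the square of this maximum with three times a quantile of the field's *mean square*.

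Section 2 fixes the model. Section 3 contains the asymptotic results for permutation tests. Section 4 treats other threshold families and finite samples in a Gaussian model. Section 5 concludes, and the proofs are in Appendix A.

## 2 Definitions and the inferential problem

Let $D\subset\mathbb R^d$ be compact and convex, with nonempty interior. We observe continuous functions
$$y_{ij}(t)=\mu_i(t)+\varepsilon_{ij}(t),\qquad i=1,2,\quad j=1,\dots,n.$$
The difference $\Delta=\mu_1-\mu_2$ is assumed Hölder continuous. We write $\mathcal D_0=\{\Delta=0\}$ and $\mathcal D_1=D\setminus\mathcal D_0$, and assume $\mathcal D_0\ne\emptyset$. Lebesgue measure is denoted by $|\cdot|$, and the uniform distribution on $S$ by $\nu_S$.

**Definition 2.1.** *The errors are **admissible** if they are i.i.d. and centred, have variance $\sigma^2(t)>0$ at every $t$, and have a square-integrable $C^\gamma(D)$ norm for some $\gamma\in(0,1]$.*

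Errors are admissible throughout. Let $G$ be the continuous centred Gaussian process with their covariance. Put $a_n=\sqrt{n/2}$ and
$$Z_n=a_n(\bar y_1-\bar y_2)=a_n\Delta+G_n,\qquad T_n=Z_n^2,\qquad X_n=|Z_n|/\sigma .$$
Let $Z_n^*$ be $Z_n$ recomputed after a uniformly random permutation of the $2n$ curves, and let $\mathbb P^*$ denote probability given the data. The pointwise and set-wise p-values are
$$p_n(t)=\mathbb P^*\{Z_n^*(t)^2\ge T_n(t)\},\qquad p_n^S=\mathbb P^*\Big\{\int_S Z_n^{*2}\ge\int_S T_n\Big\}.\tag{1}$$
These are the two-sample tests of Abramowicz et al. (2019).

**Definition 2.2.** *The **TWT family** $\mathcal F_n$ consists of those sets*
$$A_n(u)=\{p_n\ge u\},\qquad B_n(u)=\{p_n\le u\},\qquad u\in[0,1],$$
*that have positive measure. The adjusted p-value function and the region selected at level $\alpha\in(0,1)$ are*
$$\tilde p_n(t)=\sup_{S\in\mathcal F_n:\,t\in S}p_n^S,\qquad \mathcal R_n=\{\tilde p_n\le\alpha\}.\tag{2}$$

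We set $\mathrm{FWER}_n=\mathbb P(\mathcal R_n\cap\mathcal D_0\ne\emptyset)$. Asymptotic strong control means that $\limsup_n\mathrm{FWER}_n\le\alpha$.

**Definition 2.3.** *The **contact profile** of the two means is $m(h)=|\{t:|\Delta(t)|\le h\}|$, $h>0$. The means have **flat contact** if $m$ is slowly varying at zero, that is, if $m(2h)/m(h)\to1$ as $h\to0$.*

**Remark 2.1.** Contact is flat whenever $|\mathcal D_0|>0$. It can also be flat when $|\mathcal D_0|=0$, as for $\Delta(t)=\operatorname{sign}(t)e^{-1/|t|}$ on $[-1,1]$. It is not flat if $m(h)=O(h^r)$ for some $r>0$. By the standard sublevel-set estimate for analytic functions, such a bound holds for every $\Delta\not\equiv0$ that is real-analytic near $D$.

## 3 The asymptotic error rate of threshold-wise testing

### 3.1 A characterization of asymptotic strong control

**Theorem 3.1.** *Let $\alpha\in(0,1)$.*

*(i) If the means have flat contact, then $\limsup_n\mathrm{FWER}_n\le\alpha$ for all admissible errors. If $|\mathcal D_0|>0$ and $\Delta\not\equiv0$, then $\mathrm{FWER}_n\to\alpha$.*

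*(ii) If the contact is not flat and $\mathcal D_0$ is infinite, then for Gaussian errors with covariance $\exp(-\|t-s\|^2/\ell^2)$,*
$$\lim_{\ell\to0}\ \limsup_{n\to\infty}\ \mathrm{FWER}_n=1 .$$

Thus, when $\Delta$ has infinitely many zeros, its worst-case asymptotic FWER is either at most $\alpha$ or equal to one. Only the contact profile decides between the two.

If $d\ge2$ and $\Delta$ changes sign, then $\mathcal D_0$ is infinite. By Remark 2.1, part (ii) therefore applies to every real-analytic mean difference that changes sign on a multidimensional domain. The tests (1) are asymptotically exact and consistent in these examples. Hence Theorem 3.2 of Abramowicz et al. (2019) needs an additional hypothesis.

### 3.2 Transversal crossings

We say that the means *cross transversally* if $\Delta$ is $C^1$ near $D$, its gradient does not vanish on $\mathcal D_0$, and
$$\mathcal H^{d-1}(\mathcal D_0\cap\partial D)=0<\mathcal H^{d-1}(\mathcal D_0).$$
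Here $\mathcal H^{d-1}$ is Hausdorff measure, which is counting measure when $d=1$. Let $W=G/\sigma$, and let $\omega$ be the probability measure on $\mathcal D_0$ proportional to $\sigma^3\|\nabla\Delta\|^{-1}\,d\mathcal H^{d-1}$. Define
$$\Pi(z)=\mathbb P\Big(\int W^2\,d\omega\ge \frac{z^2}{3}\Big),$$
and let $q_\alpha$ be the upper $\alpha$ quantile of $\int W^2d\omega$.

**Theorem 3.2.** *Suppose that the means cross transversally. For every $K>0$,*
$$\sup_{t:\,X_n(t)\le K}\big|\tilde p_n(t)-\Pi(X_n(t))\big|\to0\quad\text{in probability}.\tag{3}$$
*For every $\alpha\in(0,1)$,*
$$\mathrm{FWER}_n\to\mathbb P\Big(\max_{t\in\mathcal D_0}W(t)^2>3q_\alpha\Big).\tag{4}$$
*If $\mathcal D_0$ lies in the interior of $D$, the probability of selecting a point at which $\bar y_1-\bar y_2$ and $\mu_1-\mu_2$ have strictly opposite signs has the same limit.*

The factor 3 has a simple origin. Near a crossing, $Z_n/\sigma$ sweeps through $[-z,z]$ almost uniformly, wherever the noise has displaced its zero. Its mean square over $\{X_n\le z\}$ is therefore close to $z^2/3$. In the limit, the set-wise tests retain no information about the realized noise at the null points.

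If the crossings are numerous and weakly correlated, with comparable weights, then $q_\alpha$ is close to one. The selection threshold is then close to $\sqrt3\approx1.73$ standard errors, which is below the unadjusted 5% threshold.

On an interval we can determine how many crossings TWT tolerates. Let $\chi^2_{k,\alpha}$ be the upper $\alpha$ quantile of $\chi^2_k$.

**Corollary 3.3.** *Let $d=1$ and suppose that $\chi^2_{k,\alpha}>2k$. Over all admissible errors and all means that cross transversally at exactly $k$ points, the largest limiting FWER is*
$$\varphi_k(\alpha)=1-\mathbb P\big(\chi^2_1\le 3\chi^2_{k,\alpha}/k\big)^k .$$
*At $\alpha=0.05$, TWT has asymptotic strong control in all models with exactly $k$ transversal crossings if and only if $k\le5$.*

At the 5% level the formula applies for $k\le7$, and gives the following values.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
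| $\varphi_k(0.05)$ | 0.001 | 0.005 | 0.015 | 0.030 | 0.049 | 0.070 | 0.094 |

Two transversal crossings, as suggested by the knee data, are thus harmless in the limit. As $\alpha\to0$ we have $\varphi_k(\alpha)=\alpha^{3/k+o(1)}$, so at small enough levels four crossings suffice for failure.

## 4 Other threshold families and finite samples

In this section the errors are Gaussian, with unit variance and known covariance. We replace $Z_n^*$ in (1) by an independent copy of $G$. All tests on fixed sets are then exact for every $n$, so no approximation error is involved.

### 4.1 Families of preimages

Abramowicz et al. (2019) suggest enlarging the TWT family by other preimages of the p-value function, such as those of all closed intervals. Let $\mathcal C$ be any collection of Borel subsets of $[0,1]$ that has $[0,1]$ as a member and depends neither on $n$ nor on the covariance. The *$\mathcal C$-procedure* applies (2) to the sets $p_n^{-1}(C)$, $C\in\mathcal C$, of positive measure. Probabilities of nonmeasurable selection events are read as inner probabilities.

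**Theorem 4.1.** *Let $D=[0,1]$ and $\alpha\le0.2$. Consider the example in which $\Delta(t)=t-1/2$ and the errors are constant in $t$. Suppose that in this example the $\mathcal C$-procedure satisfies $\limsup_n\mathbb P(t_0\in\mathcal R_n)>0$ for some $t_0$.*

*Then for every $\eta>0$ there are smooth means with finitely many transversal crossings, and smooth Gaussian errors of unit variance, for which $\liminf_n\mathrm{FWER}_n\ge1-\eta$.*

The hypothesis is much weaker than consistency. No choice of $\mathcal C$ therefore gives both consistency and asymptotic strong control.

### 4.2 Guarantees at every sample size

**Theorem 4.2.** *Consider TWT in the Gaussian model of this section. Fix $n\ge1$ and $0<\alpha\le0.07$.*

*(i) For every mean difference, every covariance and every $t\in\mathcal D_0$,*
$$\mathbb P(t\in\mathcal R_n)\le\mathbb P(\chi^2_1>1)=0.3173\ldots$$

*(ii) This constant is the best possible, even among models with $|\mathcal D_0|>0$. Over the same models, the supremum of $\mathrm{FWER}_n$ is one.*

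*(iii) Suppose that, almost surely, all the sets $\{X_n=z\}$, $z\ge0$, have measure zero. Then $\mathbb P(|\mathcal R_n|\le|\mathcal D_1|)\ge1/2$.*

By (ii), lowering $\alpha$ does not improve the worst-case pointwise error.

Part (iii) says that, at least half the time, the wrongly selected region is no larger than the wrongly omitted one. It reflects the familiar idea that sum tests count false hypotheses more reliably than they locate them (Carvajal-Rodríguez et al. 2009; Goeman and Solari 2011). We do not claim that $1/2$ is sharp.

## 5 Conclusions

In the two-sample model studied here, TWT has asymptotic strong control when the means coincide on a region, and more generally under flat contact. For infinite null sets, flat contact is also necessary for control under all admissible errors. At transversal crossings the error rate is given by (4), and it can be far below or far above the nominal level. When the difference may change sign many times, or along a contour, a step-down procedure based on maxima is the safer choice.

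We have not determined the limit for finitely many zeros when the contact is neither flat nor transversal. The results of Section 4 are proved only for known covariance.

## A Proofs

We write "w.h.p." for "with probability tending to one", and $N$ for a standard normal variable. Put
$$u(z)=\mathbb P(|N|\ge z),\qquad L_n(z)=\{X_n\le z\},\qquad \Psi(\nu,x)=\mathbb P\Big(\int G^2d\nu\ge x\Big),$$
where $\nu$ ranges over the weakly compact set $\mathcal P(D)$ of probability measures on $D$. The variable $\int G^2d\nu$ is a nonzero sum of independent $\chi^2_1$ variables with nonnegative summable weights. Hence $\Psi(\nu,\cdot)$ is continuous and strictly decreasing on $[0,\infty]$.

We use the following published results.

**(F1)** For admissible errors, $G_n$ converges weakly to $G$ in $C(D)$. The conditional law of its permuted version $G_n^*$ converges to the same limit in probability. Indeed, the evaluation functionals form a Donsker class, and the permutation central limit theorem applies (van der Vaart and Wellner 1996, Theorems 2.5.6, 2.7.11 and 3.7.1).

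For the next two results, let $Q_\lambda=\sum_i\lambda_iN_i^2$, with independent standard normal $N_i$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$.

**(F2)** If $\lambda$ has $k$ entries and $x>2$, then $\mathbb P(Q_\lambda\ge x)\ge\mathbb P(\chi^2_k/k\ge x)$ (Bakirov 1995; Roosta-Khorasani and Székely 2015, Theorem 1).

**(F3)** For $x>0$, $\mathbb P(Q_\lambda\ge x)\le\sup_{k\ge1}\mathbb P(\chi^2_k/k\ge x)$. For $x\ge1.54$ the supremum is attained at $k=1$ (Székely and Bakirov 2003). The bound extends to infinite sums by taking limits. Since chi-square medians lie below the means, it gives $\mathbb P(Q_\lambda\ge1)\le1/2$.

**Lemma A.1.** *Let $V=\max_D(\sigma^2+\Delta^2)+1$ and $U_n=\{|\Delta|\le a_n^{-1/2}\}$. The permutation tests have the following properties.*

*(a) W.h.p., $p_n^S\le V/\int T_n\,d\nu_S$ for all $S$ of positive measure, and $p_n(t)\le V/T_n(t)$ for all $t$.*

*(b) The function $\Psi$ is jointly continuous on $\mathcal P(D)\times[0,\infty]$. Uniformly over $S\subset U_n$ of positive measure,*
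$$p_n^S=\Psi\Big(\nu_S,\int T_n\,d\nu_S\Big)+o_P(1).$$

*(c) $\sup_t|p_n(t)-u(X_n(t))|\to0$ in probability. Consequently, for fixed $\eta,K>0$, w.h.p.*
$$L_n(z-\eta)\subset A_n(u(z))\subset L_n(z+\eta)\quad\text{for all }z\in[0,K].$$

*(d) If $\Delta\not\equiv0$, then for each $K$ the supremum of the p-values of those $B_n(u)\in\mathcal F_n$ that meet $L_n(K)\cup\mathcal D_0$ tends to zero in probability.*

*Proof.* (a) The conditional second moment $\mathbb E^*Z_n^*(t)^2$ is the sample variance of the $2n$ values $y_{ij}(t)$. By the law of large numbers in $C(D)$, it converges uniformly to $\sigma^2+\Delta^2/4$. Apply Markov's inequality.

(b) Suppose that $H_n$ converges weakly to $G$ in $C(D)$ and that $(\nu_n,x_n)\to(\nu,x)$. The map $(f,\nu)\mapsto\int f^2d\nu$ is continuous and the limit law has no atoms. Thus $\mathbb P(\int H_n^2d\nu_n\ge x_n)\to\Psi(\nu,x)$. Taking $H_n=G$ shows that $\Psi$ is continuous. By compactness, the convergence for general $H_n$ is uniform in $(\nu,x)$.

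Now $Z_n^*=G_n^*+\zeta_n\Delta$, where $\zeta_n$ is the permuted statistic computed from the indicators of group 1. It satisfies $\mathbb E^*\zeta_n^2\le1/2$. Let $\Delta_n$ be $\Delta$ truncated at $\pm a_n^{-1/2}$. Then $H_n=G_n^*+\zeta_n\Delta_n$ agrees with $Z_n^*$ on $U_n$, and its conditional law converges in probability to that of $G$. Apply the preceding paragraph along almost surely convergent subsequences.

(c) On $U_n$, use the same argument with point masses. Outside $U_n$ we have $|Z_n|\ge a_n^{1/2}-\|G_n\|_\infty$. There, both $u(X_n)$ and, by (a), $p_n$ tend to zero uniformly in probability. The inclusions follow because $u$ is continuous and strictly decreasing.

(d) By (c) and the tightness of $G_n$, the infimum of $p_n$ on $L_n(K)\cup\mathcal D_0$ is bounded away from zero in probability. On $E=\{|\Delta|\ge\|\Delta\|_\infty/2\}$, its supremum tends to zero. So w.h.p. all the sets in question contain $E$. By (a), their p-values are then at most $V|D|/\int_ET_n$, which tends to zero. ∎

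**Proof of Theorem 3.1(i).** Since $m$ is monotone, flat contact gives $m(Ch)/m(h)\to1$ for every $C>0$. We may therefore choose $\epsilon_n\to0$ so slowly that $m(\epsilon_n/a_n)/m(1/a_n)\to1$. Let $S_n=\{|\Delta|\le\epsilon_n/a_n\}$.

Fix $z>1$, and write $A_n=A_n(u(z))$ and $\Omega_n=\{\|G_n/\sigma\|_\infty\le z-1\}$. By Lemma A.1(c), on $\Omega_n$ and outside an event of vanishing probability,
$$\mathcal D_0\subset S_n\subset A_n\subset L_n(z+1)\subset\{|\Delta|\le2z\|\sigma\|_\infty/a_n\}\subset U_n .$$
On that event $|S_n|/|A_n|\to1$, so the total variation distance between $\nu_{A_n}$ and $\nu_{S_n}$ tends to zero. Moreover, $T_n$ is bounded on $A_n$, and $|Z_n-G_n|\le\epsilon_n$ on $S_n$. Lemma A.1(b) and the uniform continuity of $\Psi$ give, on $\Omega_n$,
$$p_n^{A_n}=\Psi\Big(\nu_{S_n},\int G_n^2\,d\nu_{S_n}\Big)+o_P(1).$$

The measures $\nu_{S_n}$ are deterministic. Along any subsequence on which they converge to some $\nu$, the first term on the right converges in law to $\Psi(\nu,\int G^2d\nu)$, which is uniform on $[0,1]$. Selecting a null point requires $p_n^{A_n}\le\alpha$. Therefore
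$$\limsup_n\mathrm{FWER}_n\le\alpha+\mathbb P(\|G/\sigma\|_\infty\ge z-1).$$
Let $z\to\infty$.

Now suppose that $|\mathcal D_0|>0$ and $\Delta\not\equiv0$. For each $K$, the measure $e_n=|\mathcal D_1\cap\{T_n<K\}|$ tends to zero in probability. For every $S\supset\mathcal D_0$,
$$p_n^S\le\mathbb P^*\Big(\int_{\mathcal D_0}Z_n^{*2}\ge\int_{\mathcal D_0}T_n-Ke_n\Big)+\mathbb P^*(\|Z_n^*\|_\infty^2>K).$$
By the uniform convergence in the proof of Lemma A.1(b), the first term is $p_n^{\mathcal D_0}+o_P(1)$. Since $\|Z_n^*\|_\infty$ is tight and $K$ is arbitrary,
$$\sup_{S\supset\mathcal D_0}p_n^S\le p_n^{\mathcal D_0}+o_P(1).$$

The function $p_n$ takes finitely many values, so it attains its minimum over $\mathcal D_0$ at some $t_n$. Every $A_n(u)$ containing $t_n$ contains $\mathcal D_0$. Together with Lemma A.1(d), this gives $\tilde p_n(t_n)\le p_n^{\mathcal D_0}+o_P(1)$. Since $p_n^{\mathcal D_0}$ is asymptotically uniform, $\liminf_n\mathrm{FWER}_n\ge\alpha$. ∎

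For part (ii) we need scales at which $m$ drops, without growing too quickly above them. The construction is a variant of the classical device of Pólya peaks.

**Lemma A.2.** *If the contact is not flat, there are $c\in(0,1)$, $\beta>0$ and arbitrarily small $h>0$ such that*
$$m(h/2)\le(1-c)m(h),\qquad m(2^ih)\le2^{\beta i}m(h)\quad\text{for all integers }i\ge0.\tag{5}$$

*Proof.* Put $b_k=-\log_2m(2^{-k})$ for $k\in\mathbb Z$. Since $\Delta$ is Hölder and has a zero, and $D$ is convex, $m(h)$ is bounded below by a power of $h$ near zero. Hence $\beta k-b_k\to\infty$ as $k\to\infty$, for some $\beta\ge1$.

If $b_{k+1}-b_k\to0$, monotonicity of $m$ would give flat contact. So there is $c_1\in(0,1]$ with $b_{k+1}-b_k\ge c_1$ for arbitrarily large $k$.

Call $k$ a record if $\beta k-b_k\ge\beta l-b_l$ for all $l\le k$. There are arbitrarily large records, and at each of them $h=2^{-k}$ satisfies the second condition in (5). If all large $k$ are records, then arbitrarily large records have $b_{k+1}-b_k\ge c_1$. Otherwise, arbitrarily large records $k$ are followed by a non-record, which forces $b_{k+1}-b_k>\beta\ge c_1$. In either case, take $1-c=2^{-c_1}$. ∎

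**Proof of Theorem 3.1(ii).** Here $\sigma=1$, and $G_n$ has the law of $G$. Fix $K$ with $32V/(cK^2)\le\alpha$. This condition does not involve $\ell$. Let $h\to0$ through values satisfying (5), and choose $n=n(h)$ with $K\le a_nh\le2K$. Define
$$E_n=\{t:|G_n(t)|>\tfrac14\max(K,a_n|\Delta(t)|)\}.$$
Split $D$ into $\{|\Delta|\le h\}$ and the shells $\{2^{i-1}h<|\Delta|\le2^ih\}$, $i\ge1$. By (5),
$$\mathbb E|E_n|\le\theta(K)m(h),\qquad \theta(K)=\sum_{i\ge0}2^{\beta i}\,\mathbb P(|N|>2^{i-3}K).$$
Thus $|E_n|\le cm(h)/4$ with probability at least $1-4\theta(K)/c$. We work on this event.

Outside $E_n$, the condition $|\Delta|>h/2$ implies $X_n>K/4$, and $|\Delta|\le h$ implies $X_n\le3K$. Hence
$$|L_n(K/4)|\le(1-3c/4)m(h),\qquad |L_n(3K)|\ge(1-c/4)m(h).$$
In any $S\supset L_n(3K)$, a fraction at least $c/2$ therefore has $T_n>K^2/16$. By Lemma A.1(a), w.h.p. all these sets satisfy $p_n^S\le32V/(cK^2)\le\alpha$.

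Suppose that $t\in\mathcal D_0$ has $X_n(t)\ge3K+1$. By Lemma A.1(c), w.h.p. every $A_n(u)$ containing such a point contains $L_n(3K)$. By Lemma A.1(d), w.h.p. the sets $B_n(u)$ containing it are also significant. So $t$ is selected, and
$$\limsup_n\mathrm{FWER}_n\ge\mathbb P\Big(\max_{\mathcal D_0}|G|\ge3K+1\Big)-\frac{4\theta(K)}c .$$
As $\ell\to0$, the values of $G$ at any finite set of distinct points become independent. Since $\mathcal D_0$ is infinite, the probability on the right tends to one. Finally, $\theta(K)\to0$ as $K\to\infty$. ∎

**Proof of Theorem 3.2.** Let $d\kappa=\|\nabla\Delta\|^{-1}d\mathcal H^{d-1}$ on $\mathcal D_0$.

*Step 1: the level sets have a deterministic limit.* We claim that for $f\in C(D)$, $z>0$ and $r\in\{0,2\}$,
$$a_n\int_{L_n(z)}fZ_n^r\,dt\ \to\ \frac{2z^{r+1}}{r+1}\int f\sigma^{r+1}d\kappa\quad\text{in probability}.\tag{6}$$
By (F1) and the Skorokhod representation, we may assume that $G_n\to G$ uniformly, almost surely. Then $\Delta=O(1/a_n)$ on $L_n(z)$.

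Cover $\mathcal D_0$ by finitely many $C^1$ charts $t=\psi(s,h)$ with $\Delta(\psi(s,h))=h$, and take a partition of unity. At $h=0$, the absolute Jacobian times $ds$ represents $\kappa$. Substitute $h=x/a_n$, so that $x$ ranges over a bounded interval. The indicator of $\psi(s,x/a_n)\in D$ converges for almost every $s$, because $\kappa(\partial D)=0$. By dominated convergence, the left side of (6) tends to
$$\int_{\mathcal D_0}f(t)\int_{\mathbb R}(x+G(t))^r\,\mathbf 1\{|x+G(t)|\le z\sigma(t)\}\,dx\,d\kappa(t).$$
Translating $x$ removes $G(t)$ and proves (6).

*Step 2: the set-wise p-values.* For $f\ge0$, both sides of (6) are monotone in $z$ and the limit is continuous. The convergence is therefore locally uniform in $z$. By Lemma A.1(c), it also holds with $A_n(u(z))$ in place of $L_n(z)$.

Let $\nu$ be the probability measure proportional to $\sigma\,d\kappa$. Uniformly for $z$ in compact subsets of $(0,\infty)$, the uniform distribution on $A_n(u(z))$ tends to $\nu$. The average of $T_n$ on that set tends to $(z^2/3)\int\sigma^2d\nu$. These sets lie in $U_n$ w.h.p., so Lemma A.1(b) gives
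$$p_n^{A_n(u(z))}\to\Psi\Big(\nu,\frac{z^2}3\int\sigma^2d\nu\Big)=\Pi(z)\quad\text{in probability}.\tag{7}$$

For each $M>0$, (6) shows that $|L_n(M)|\le\frac23|L_n(2M)|$ w.h.p. By Lemma A.1(a), every $S\supset L_n(2M)$ then has $p_n^S\le3V/(M^2\min\sigma^2)$. W.h.p. this covers $A_n(u(z))$ for all $z\ge2M+1$. Since $M$ is arbitrary and $\Pi(\infty)=0$, the convergence (7) is uniform on $[\delta,\infty]$ for every $\delta>0$.

*Step 3: the adjusted p-values.* Define $z_n(t)$ by $p_n(t)=u(z_n(t))$. By Lemma A.1(c), $z_n-X_n\to0$ in probability, uniformly on $L_n(K)$. The point $t$ belongs to $A_n(u(z))$ exactly when $z\ge z_n(t)$. The sets $B_n(u)$ contribute $o_P(1)$, by Lemma A.1(d).

Since $\Pi$ is decreasing, $\tilde p_n(t)=\Pi(z_n(t))+o_P(1)$ uniformly over those $t\in L_n(K)$ with $z_n(t)\ge\delta$. Where $z_n(t)<\delta$, both quantities lie in $[\Pi(\delta)-o_P(1),1]$. Letting $\delta\to0$ proves (3).

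*Step 4: the error rates.* We have $\Pi(z)\le\alpha$ exactly when $z\ge\tau=\sqrt{3q_\alpha}$, and $\Pi$ is strictly decreasing. The variable $M_n=\max_{\mathcal D_0}X_n$ converges in law to $\max_{\mathcal D_0}|W|$. The distribution function of this Gaussian seminorm is positive and log-concave on $(0,\infty)$, hence continuous at $\tau$. Thus (3) implies (4).

For sign errors, fix $\eta>0$. If $M_n>\tau+\eta$, then by (3), outside an event of vanishing probability, a neighbourhood of a maximizing null point is selected. On a small enough neighbourhood $Z_n$ has constant sign, while $\Delta$ takes both signs.

Conversely, $Z_n(t)\Delta(t)<0$ implies that $|Z_n(t)|<|G_n(t)|$ and $a_n|\Delta(t)|<\|G_n\|_\infty$. Such points approach $\mathcal D_0$ uniformly. By tightness of $G_n$ in $C(D)$, they satisfy $X_n(t)\le M_n+o_P(1)$. So if $M_n<\tau-\eta$, none of them is selected, outside an event of vanishing probability. Let $\eta\to0$. ∎

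**Proof of Corollary 3.3.** With $k$ crossings, $\int W^2d\omega$ has the law of some $Q_\lambda$ with $k$ weights. By (F2), $q_\alpha\ge\chi^2_{k,\alpha}/k$. Šidák's (1967) inequality states that a centred Gaussian vector with unit variances satisfies
$$\mathbb P\Big(\max_{i\le k}W_i^2\le x\Big)\ge\mathbb P(\chi^2_1\le x)^k .$$
Hence the limit (4) is at most $\varphi_k(\alpha)$. For any $k$, the limit equals $\varphi_k(\alpha)$ when $\sigma=1$, the slopes at the crossings have equal magnitude, and the errors there are independent.

The table now settles $k\le6$ at $\alpha=0.05$. For $k>6$, apply (F2) at $x=\chi^2_{6,0.05}/6>2$, with six weights equal to $1/6$ and the others zero. This gives $\chi^2_{k,0.05}/k\le\chi^2_{6,0.05}/6$, so $\varphi_k(0.05)\ge\varphi_6(0.05)>0.05$. ∎

**Proof of Theorem 4.1.** Put $x_0=\chi^2_{1,\alpha}>1.54$. For $C\in\mathcal C$, let $\widetilde C=\{x\in\mathbb R:u(|x|)\in C\}$.

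In the linear example, $Z_n(t)=a_n(t-1/2)+N$ runs at constant speed through $I=[N-a_n/2,N+a_n/2]$. Also $\Psi(\nu,x)=\mathbb P(\chi^2_1\ge x)$ for all $\nu$. Thus $p_n^{-1}(C)$ is significant or has measure zero exactly when
$$\int_{\widetilde C\cap I}(x^2-x_0)\,dx\ge0 .$$

By hypothesis, there is an $n_0$ for which the event
$$\{t_0\in\mathcal R_{n_0}\}\cap\{|N|\le\rho/2-\sqrt{x_0}\},\qquad \rho=a_{n_0},$$
has positive probability. On this event $[-\sqrt{x_0},\sqrt{x_0}]\subset I\subset[-\rho,\rho]$. Enlarging $I$ to $[-\rho,\rho]$ can only increase the integral above. Therefore $Z_{n_0}(t_0)$ belongs to the deterministic set
$$\Lambda=\Big\{z:\ \int_{\widetilde C\cap[-\rho,\rho]}(x^2-x_0)\,dx\ge0\ \text{ for all }C\in\mathcal C\text{ with }z\in\widetilde C\Big\}.$$
The selection event depends only on $N$, and $Z_{n_0}(t_0)$ is a translate of $N$. So $\Lambda$ contains a Borel set $\Lambda_0$ of positive measure.

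Now take a smooth $\Delta$ with exactly $k$ zeros $t_1,\dots,t_k$, all interior, and with $\Delta(t)=\pm(t-t_j)$ near $t_j$. Take errors distributed as $\sum_j\phi_j(t)N_j$, where the $\phi_j$ are smooth, $\sum_j\phi_j^2=1$, and $\phi_j=1$ near $t_j$.

W.h.p. the set $\{|Z_n|\le\rho\}$ consists of $k$ intervals, each mapped by $Z_n$ onto $[-\rho,\rho]$ with slope $\pm a_n$. Elsewhere $T_n>x_0$. On this event, suppose that $Z_n(t_j)\in\Lambda_0$. Every set $S=p_n^{-1}(C)$ of the family that contains $t_j$ then satisfies
$$\int_S(T_n-x_0)\,dt\ge\frac k{a_n}\int_{\widetilde C\cap[-\rho,\rho]}(x^2-x_0)\,dx\ge0 .$$
By (F3), $p_n^S\le\Psi(\nu_S,x_0)\le\alpha$, so $t_j$ is selected. The $Z_n(t_j)$ are independent standard normal variables. Consequently
$$\liminf_n\mathrm{FWER}_n\ge1-\mathbb P(N\notin\Lambda_0)^k,$$
which tends to one as $k\to\infty$. ∎

**Proof of Theorem 4.2.** The family now consists of those sets $L_n(z)$ and $\{X_n\ge z\}$ that have positive measure. We first show that
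$$\Psi(\nu,1)>0.07\quad\text{for all }\nu.\tag{8}$$
Let $Y=(Q_\lambda-1)/(2\sum_i\lambda_i^2)^{1/2}$, which has mean zero and variance one. Its characteristic function satisfies
$$|\phi_Y(s)|=\prod_i\Big(1+\frac{2\lambda_i^2s^2}{\sum_j\lambda_j^2}\Big)^{-1/4}\le(1+2s^2)^{-1/4}.$$
Hence
$$\mathbb E|Y|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\phi_Y(s)}{s^2}\,ds\ge\sqrt{\frac8\pi}\,\frac{\Gamma(3/4)}{\Gamma(1/4)}>0.53 .$$
By the Cauchy–Schwarz inequality, $\mathbb P(Y>0)\ge(\mathbb EY_+)^2=(\mathbb E|Y|)^2/4>0.07$. This proves (8). In particular, $T_n$ has average greater than one on every significant set.

(i) If $X_n(t)<1$, then $L_n(1)$ contains $t$, and it has positive measure by continuity. By (8) it is not significant. Selection of $t$ therefore requires $X_n(t)\ge1$.

(ii) Fix $z>1$. As $M\to\infty$, the law of $M+N$ conditioned on $[-z,z]$ concentrates at $z$. We can thus choose $M>\alpha^{-1/2}$ with
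$$\mathbb E\big[\{(M+N)^2-1\}\,\mathbf 1\{|M+N|\le z\}\big]>0 .$$
Let $a_n\Delta$ be smooth, with values in $[0,M]$, equal to zero on a small ball and to $M$ outside a slightly larger ball. Use the covariance $\varrho(t,s)=\exp(-\|t-s\|^2/\ell^2)$.

For $f$ bounded and measurable, or $f(x)=x^2$, the mean of $\int_Df(Z_n)\,dt$ does not depend on $\ell$. Its variance tends to zero as $\ell\to0$, by dominated convergence. If the balls are small enough, there is consequently a $\delta>0$ such that, with probability tending to one as $\ell\to0$,
$$|L_n(z)|\ge\delta,\qquad\int T_n\,d\nu_{L_n(z)}\ge1+\delta,\qquad\int T_n\,d\nu_D\ge1/\alpha .$$

The first two inequalities pass to every $L_n(z')$ with $z'\ge z$. By Chebyshev's inequality, the p-values of these sets are at most $2\delta^{-4}\iint_{D\times D}\varrho^2$, which tends to zero. The third inequality passes to every $\{X_n\ge z'\}$ of positive measure. These sets are significant by Markov's inequality.

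So, with probability tending to one, every point with $X_n\ge z$ is selected. The error probability at a fixed null point has lower limit at least $\mathbb P(|N|\ge z)$. The FWER tends to one, because $\mathcal D_0$ is infinite. Let $z\downarrow1$.

(iii) We may assume that $|\mathcal D_0|>0$. By hypothesis, $z\mapsto|L_n(z)|$ increases continuously from $0$ to $|D|$. Choose $z$ with $|L_n(z)|=|\mathcal D_0|$. If $|\mathcal R_n|>|\mathcal D_1|$, then $\mathcal R_n$ meets $L_n(z)$, so $L_n(z)$ is significant. Among sets of its measure, $L_n(z)$ minimizes the integral of $T_n$. By (8),
$$\int G_n^2\,d\nu_{\mathcal D_0}\ge\int T_n\,d\nu_{L_n(z)}>1 .$$
By (F3), the left side exceeds one with probability at most $1/2$. ∎
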